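# State Aggregation without Consistency in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortner bounded the loss caused by aggregating an average reward Markov decision process (MDP) with respect to an adequate pseudometric, provided that the partition is *consistent*. Such partitions need not exist, and online clustering need not find them when they do. We remove this assumption. For any partition into $k$ blocks of diameter below $\varepsilon$, the loss is of order at most $H\ln k/(\ln\ln k\cdot\ln\frac1{k\varepsilon})$, where $H\ge1$ bounds the span of the optimal bias. A lower bound shows that this is optimal up to a constant factor whenever $1/\varepsilon$ is at most quasi-polynomial in $k$. We also obtain a regret bound for online aggregation.

## 1 Introduction

State aggregation makes a large MDP tractable by treating similar states as one. For discounted rewards, the resulting loss was bounded by Even-Dar and Mansour [2] and, using pseudometrics, by Ferns et al. [3]. For average rewards, Ortner [1] introduced *adequate* pseudometrics. His main result (Theorem 5 of [1]) says that an $\varepsilon$-aggregation with $k$ blocks changes the average reward of a policy by less than

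$$\Big(\frac1{c_r}+\frac{(\kappa-1)k}{c_p}\Big)\varepsilon, \tag{1}$$

where $\kappa$ is the mixing time of the policy and $c_r,c_p$ are scaling constants. The partition has to be *consistent*, which means that no block can be enlarged while keeping its diameter below $\varepsilon$. As noted in [1], already three states may admit no such partition.

Later bounds rest on other assumptions. Ortner, Maillard and Ryabko [4] replaced the mixing time by the diameter of the MDP, assuming that transition probabilities into blocks are close in 1-norm. A loss proportional to the perturbation size times the optimal bias span appears in the analysis of robust MDPs by Yang et al. [5]. Kara and Yüksel [6] treat Wasserstein continuous transitions under a contraction or minorization condition. The bounds of Van Roy [7] and Dong et al. [8] are stated in terms of the variation of optimal values within blocks. None of these results gives a guarantee from adequacy alone. In particular, without consistency the block transition probabilities of aggregated states may be far apart, however small $\varepsilon$ is.

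Here we show that adequacy suffices. With $c=\min\{c_r,c_p\}$, *every* $\varepsilon$-aggregation with at most $k$ blocks, where $k\ge16$ and $k\varepsilon<c$, changes the optimal average reward by at most

$$\frac{145\,H\,\ln k}{\ln\ln k\cdot\ln\frac{c}{k\varepsilon}}. \tag{2}$$

An explicit policy on the blocks loses no more than this. The form of (2) is not an artifact of the proof. For instance, for $k=\varepsilon^{-\gamma}$ with $0<\gamma<1$, the worst-case loss is of exact order $\min\{1,H/\ln\ln\frac1\varepsilon\}$.

Section 2 collects definitions. Section 3 gives simple bounds that are linear in $\varepsilon$, including a sharper form of (1). The main theorem is proved in Sect. 4, and lower bounds follow in Sect. 5. Section 6 addresses the question of [1] about regret bounds for online aggregation and lists what remains open.

## 2 Preliminaries

**Definition 1.** An *MDP* $\mathcal M=\langle S,A,p,r\rangle$ has finite sets $S$ of states and $A$ of actions, transition probabilities $p_a(s,s')$, and random rewards in $[0,1]$ with means $r_a(s)$. A *policy* is a map $\pi:S\to A$. Its long-run expected average reward is $\rho_\pi(\mathcal M)$, and $\rho^*:=\max_\pi\rho_\pi(\mathcal M)$.

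Where average rewards depend on the initial state, our inequalities hold for every initial state. We write $p_a(s,C):=\sum_{s'\in C}p_a(s,s')$ and $P_af(s):=\sum_{s'}p_a(s,s')f(s')$.

**Definition 2.** Let $d$ be a pseudometric on $S$. A set is *$t$-small* if any two of its elements have distance $<t$. It is *$t$-maximal* if it is $t$-small and has no $t$-small proper superset. An *$\varepsilon$-partition* is a partition of $S$ into $\varepsilon$-small *blocks*. It is *consistent* if all blocks are $\varepsilon$-maximal.

Every $t$-small set extends to a $t$-maximal one. In [1], partitions must also be *minimal*, meaning that no union of two blocks is $\varepsilon$-small. Our upper bounds do not need this, and our lower bounds hold for all minimal $\varepsilon$-partitions of the MDPs constructed.

**Definition 3 ([1]).** Given $c_r,c_p>0$, the pseudometric $d$ is *adequate* to $\mathcal M$ if for all $t>0$, all $s,s'$ with $d(s,s')<t$, and all $a\in A$,

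$$c_r|r_a(s)-r_a(s')|<t,\qquad c_p|p_a(s,C)-p_a(s',C)|<t\quad\text{for all $t$-maximal }C.$$

Thus equivalent actions carry the same label. This convention is made in [1] for states in a common block. We make it for all pairs, since we also compare states in different blocks.

**Definition 4.** The *$\varepsilon$-aggregation* of $\mathcal M$ given by an $\varepsilon$-partition $\widehat S$ is the MDP $\widehat{\mathcal M}=\langle\widehat S,A,\widehat p,\widehat r\rangle$ with

$$\widehat r_a(B):=\frac1{|B|}\sum_{s\in B}r_a(s),\qquad \widehat p_a(B,B'):=\frac1{|B|}\sum_{s\in B}p_a(s,B').$$

Its optimal average reward is $\widehat\rho^*$. A policy $\pi$ on $\widehat{\mathcal M}$ extends to $\mathcal M$ by $\pi^e(s):=\pi(B)$ for $s\in B$. Likewise, we regard functions on $\widehat S$ as functions on $S$.

We treat two cases together, by means of the equation

$$\rho+h(s)=\max_{a\in A(s)}\big(r_a(s)+P_ah(s)\big),\qquad s\in S. \tag{3}$$

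In the *optimal case*, $A(s)=A$ and $\rho=\rho^*$. In the *policy case*, $A(s)=\{\pi^e(s)\}$ and $\rho=\rho_{\pi^e}(\mathcal M)$. We assume that (3) has a solution. This holds in the optimal case for weakly communicating MDPs, and in the policy case when there is a single recurrent class [9]. In particular, it holds for the ergodic MDPs of [1], in which every policy induces an irreducible chain.

We write $H$ for an upper bound on the span $\max h-\min h$ of the *bias* $h$, and normalize $h$ so that $-H\le h\le0$. In statements about the policy case we write $H_\pi$ instead.

The span is bounded by the mixing time. Consider an irreducible chain with rewards $r$, stationary distribution $\mu$, and mean first passage times $m_{ss'}$, where $m_{ss}=1/\mu(s)$. Its mixing time is $\kappa=\sum_{s'}m_{ss'}\mu(s')$, which does not depend on $s$. Multiply the identity $m_{ss'}=1+\sum_{s''\ne s'}p(s,s'')m_{s''s'}$ by $\mu(s')r(s')$ and sum over $s'$. This shows that $h(s)=-\sum_{s'\ne s}m_{ss'}\mu(s')r(s')$ solves (3). Hence one may always take $H_\pi\le\kappa-1$.

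Finally, we shall use a standard fact. If the chain induced by a policy satisfies $r+Pw\ge\gamma+w$ for some function $w$ and constant $\gamma$, then its average reward is at least $\gamma$. The same holds with both inequalities reversed. Both statements follow by summing along a trajectory.

## 3 Simple Bounds at a Single Scale

### 3.1 Cautious Policies and Certificates

To choose a policy, we replace the average over a block by a minimum. This is the robust aggregation of Petrik and Subramanian [10], with the discount factor tending to one.

**Definition 5.** For $\beta\in(0,1)$, let $v_\beta:\widehat S\to\mathbb R$ be the fixed point of the monotone contraction

$$(T_\beta v)(B):=\max_{a\in A}\min_{s\in B}\big(r_a(s)+(1-\beta)P_av(s)\big).$$

A policy on $\widehat{\mathcal M}$ is *cautious* if it attains the maxima in $T_\beta v_\beta$ along some sequence $\beta\to0$.

Cautious policies exist because there are finitely many policies. They depend only on the numbers $r_a(s)$ and $p_a(s,B)$ from which $\widehat{\mathcal M}$ is built. Fixing a cautious policy $\check\pi$, we study the three losses

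$$E_\pi:=|\rho_{\pi^e}(\mathcal M)-\rho_\pi(\widehat{\mathcal M})|,\qquad E^*:=|\rho^*-\widehat\rho^*|,\qquad L:=\rho^*-\rho_{\check\pi^e}(\mathcal M).$$

**Definition 6.** A *$\Delta$-certificate* for (3) consists of functions $w^+,w^-:\widehat S\to[-H,0]$ and actions $a_B$ such that for all blocks $B$ and all $s\in B$ we have $a_B\in A(s)$ and

$$r_{a_B}(s)+P_{a_B}w^+(s)\ge\rho-\Delta+w^+(B), \tag{4}$$

$$r_a(s)+P_aw^-(s)\le\rho+\Delta+w^-(B)\quad\text{for all }a\in A(s). \tag{5}$$

**Lemma 1.** *A $\Delta$-certificate implies $E_\pi\le\Delta$ in the policy case, and $E^*\le\Delta$ and $L\le\Delta$ in the optimal case.*

*Proof.* Averaging (4) and (5) over $s\in B$ gives the same inequalities in $\widehat{\mathcal M}$. There the policy $B\mapsto a_B$ therefore earns at least $\rho-\Delta$, and every policy using the permitted actions earns at most $\rho+\Delta$. This bounds $E_\pi$ and $E^*$.

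For $L$, put $W:=(\rho^*-\Delta)/\beta+w^+$. Since $w^+\le0$, (4) gives $T_\beta W\ge W$, and hence $v_\beta\ge W$. If $\check\pi$ attains the maxima for this $\beta$, then for $s\in B$ and $a=\check\pi(B)$,

$$r_a(s)+(1-\beta)P_av_\beta(s)\ge v_\beta(B)\ge(\rho^*-\Delta-\beta H)+(1-\beta)v_\beta(B).$$

So $L\le\Delta+\beta H$, and we let $\beta\to0$. □

### 3.2 Merging Blocks and a Linear Upper Bound

**Lemma 2.** *Let $C_1,\dots,C_n$ partition $S$, where $C_i$ is $t_i$-small.*

*(i) If $C_i$ is not $t_i$-maximal, then $C_i\cup C_j$ is $(t_i+t_j)$-small for some $j\ne i$.*

*(ii) There is a coarser partition in which each member $D$ is $t_D$-maximal, where $t_D:=\sum_{C_i\subseteq D}t_i$.*

*Proof.* For (i), take $z\notin C_i$ at distance $<t_i$ from all elements of $C_i$. Let $C_j$ contain $z$ and use the triangle inequality. For (ii), merge as in (i) until no longer possible. □

**Theorem 1.** *Let $\widehat{\mathcal M}$ be an $\varepsilon$-aggregation with $k$ blocks with respect to an adequate pseudometric.*

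*(i) If the partition is consistent, then every policy $\pi$ on $\widehat{\mathcal M}$ satisfies*

$$E_\pi\le\Big(\frac1{c_r}+\frac{\lfloor k/2\rfloor H_\pi}{c_p}\Big)\varepsilon.$$

*The same bound, with $H$ in place of $H_\pi$, holds for $E^*$ and $L$.*

*(ii) Whether or not the partition is consistent, $E^*$ and $L$ are at most $2^{k-1}(1/c_r+H/c_p)\,\varepsilon$.*

*Proof.* Suppose that $\widehat S$ refines a partition $\mathcal C$ into $l$ sets that are all $t$-maximal, and that $A(s)$ is constant on each of them. On $C\in\mathcal C$ set $w^+:=\max_Ch$ and $w^-:=\min_Ch$.

Let $s,z\in C$. The $l$ numbers $p_a(s,C')-p_a(z,C')$, $C'\in\mathcal C$, sum to zero and have absolute value below $t/c_p$. At most $\lfloor l/2\rfloor$ of them are positive, or at most $\lfloor l/2\rfloor$ are negative. So the positive ones sum to at most $\lfloor l/2\rfloor t/c_p$, and the values of $r_a+P_aw^\pm$ at $s$ and $z$ differ by at most

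$$\Delta:=t/c_r+\lfloor l/2\rfloor Ht/c_p.$$

If $z$ maximizes $h$ on $C$ and $a$ attains the maximum in (3) at $z$, then $r_a(z)+P_aw^+(z)\ge\rho+w^+(z)$. If $z$ minimizes $h$ on $C$, then $r_a(z)+P_aw^-(z)\le\rho+w^-(z)$ for all $a\in A(z)$. Thus we have a $\Delta$-certificate, and Lemma 1 applies.

For (i), take $\mathcal C=\widehat S$ and $t=\varepsilon$. For (ii), start with this choice. While some member is not $t$-maximal, merge two members by Lemma 2(i) and double $t$. This stops with $l\ge1$ members and $t=2^{k-l}\varepsilon$, which gives the claim. □

Part (i) contains (1), with $(\kappa-1)k$ reduced to $H_\pi\lfloor k/2\rfloor$. It is a modest refinement of what is known from [4, 5]. Part (ii) needs no consistency, but is informative only for $k=O(\ln\frac1\varepsilon)$. Larger $k$ requires maximal sets of many sizes at once.

## 4 Arbitrary Partitions

Throughout this section, $d$ is adequate and $\widehat S$ is an $\varepsilon$-partition with at most $k$ blocks, where $k\ge16$. We set

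$$\chi:=\frac{\ln k}{\ln\ln k},\qquad J:=\lceil2\chi\rceil,\qquad K:=17^J.$$

Since $\chi\ge e$, we have $J\le3\chi$ and

$$\ln(2K)\le\ln2+(2\chi+1)\ln17\le7\chi. \tag{6}$$

### 4.1 Packing Maximal Sets

Lemma 2(ii) partitions $S$ into maximal sets, but these may be $k$ times wider than the blocks. We show that most of $S$ can be covered by disjoint maximal sets that are only $K=k^{o(1)}$ times wider. Random radii and telescoping ratios of ball sizes are familiar from random metric partitions, see e.g. [11]. There, overlaps are resolved by trimming sets. We cannot do this, since adequacy says nothing about a trimmed set.

**Lemma 3.** *For each $x\ge\varepsilon$ there is a random family $\mathcal F$ of at most $k$ pairwise disjoint sets, each $t$-maximal for some $t\in[x,Kx]$, such that for every $z\in S$,*

$$\Pr\Big(z\notin\bigcup\mathcal F\Big)\le\frac{52}{\ln\ln k}.$$

*Proof.* Let $Y$ contain one state from each block, and let $N(z,t)$ be the number of $y\in Y$ with $d(y,z)<t$. Then $1\le N(z,t)\le k$ for $t\ge\varepsilon$. Put

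$$u_i:=17^ix,\qquad\lambda:=\ln\ln k\ge1,\qquad q:=e^{-\lambda/4}.$$

We say that $C'$ *cuts* $C$ if $C$ meets $C'$ but is not contained in it.

*Construction.* For each pair $(i,y)$ with $0\le i<J$ and $y\in Y$, fix sets $C_0\subseteq\dots\subseteq C_{J-1}$ as follows. Let $C_0$ be a $2u_i$-maximal set containing $\{z:d(z,y)<u_i\}$. For $l\ge1$, let $C_l$ be a $(2u_i+2lu_i/J)$-maximal set containing all states at distance $<u_i/J$ from $C_{l-1}$. These sets exist by the triangle inequality, and all are $4u_i$-small. A $(u_i/J)$-small set that meets one of them is contained in all later ones. It is therefore cut by at most one of them.

Choose $C(i,y)$ uniformly from $C_0,\dots,C_{J-1}$, and declare the pair *active* with probability $q/N(y,16u_i)$. All choices are independent. Order the pairs by increasing $i$, breaking ties in a fixed way. The set of an active pair is *kept* if it is not cut by the set of any later active pair.

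Any two kept sets are disjoint or nested. Let $\mathcal F$ consist of the kept sets that are maximal under inclusion. They are disjoint and each contains an element of $Y$, so there are at most $k$. Each is $t$-maximal for some $t\in[2x,4u_{J-1}]\subseteq[x,Kx]$.

*Finding an active set that contains $z$.* Call $(i,y)$ *close* to $z$ if $d(y,z)<u_i$. In this case $z\in C(i,y)$ and $N(y,16u_i)\le N(z,u_{i+1})$. By the inequality of arithmetic and geometric means, the activation probabilities of the close pairs sum to at least

$$q\sum_{i=0}^{J-1}\frac{N(z,u_i)}{N(z,u_{i+1})}\ge qJk^{-1/J}\ge\frac{2e^{\lambda/4}}{\lambda}.$$

Here we used $J\ge2e^\lambda/\lambda$, which also gives $k^{-1/J}\ge e^{-\lambda/2}$. So the probability that no close pair is active is at most $\exp(-2e^{\lambda/4}/\lambda)\le q\lambda/2$.

*Keeping this set.* Condition on $(i,y)$ being the first active close pair, and on $C=C(i,y)$. This does not affect the law of later pairs. If the set of a later pair $(i',y')$ meets $C$, then $d(y',z)<4u_{i'}+4u_i\le8u_{i'}$. There are $N(z,8u_{i'})$ elements $y'\in Y$ at such a distance from $z$, and each satisfies $N(y',16u_{i'})\ge N(z,8u_{i'})$. For each $i'\ge i$, their activation probabilities thus sum to at most $q$.

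At most $1+\log_{17}(4J)\le2+\ln J$ indices $i'\ge i$ satisfy $17^{i'-i}<4J$. For any other $i'\ge i$, the set $C$ is $(u_{i'}/J)$-small, so each $C(i',y')$ cuts it with probability at most $1/J$. Hence $C$ fails to be kept with probability at most

$$q(2+\ln J)+J\cdot q/J=q(3+\ln J).$$

As $\ln J\le\ln3+\lambda$, the two failure probabilities sum to at most $6\lambda e^{-\lambda/4}$. This is at most $52/\lambda$, because $\lambda^2e^{-\lambda/4}\le64e^{-2}$. □

### 4.2 How Fast Similar States Drift Apart

Lemma 3 implies that, outside an exceptional event, one transition increases the logarithm of a distance by only $O(\chi)$ on average.

**Lemma 4.** *Let $x\ge\varepsilon$, $d(z,s)<x$ and $a\in A$. There are a coupling $(X,X')$ of $p_a(z,\cdot)$ and $p_a(s,\cdot)$ and an event $G$ such that*

$$\Pr(G^c)\le\frac{e^{7\chi}kx}{c_p},\qquad \mathbb E\Big[\mathbf 1_G\ln\Big(1+\frac{d(X,X')}\varepsilon\Big)\Big]\le\ln\frac x\varepsilon+72\chi.$$

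*Proof.* By averaging, Lemma 3 yields a fixed family $\mathcal F$ whose uncovered set $U:=S\setminus\bigcup\mathcal F$ has $p_a(z,U)\le52/\ln\ln k$. The members of $\mathcal F$ and the nonempty sets $B\cap U$, $B\in\widehat S$, partition $S$ into at most $2k$ sets, all $Kx$-small. By Lemma 2(ii) there is a coarser partition $\mathcal D$ into $t_D$-maximal sets $D$ with $t_D\ge Kx$ and $\sum_Dt_D\le2kKx$.

Let $\mathcal Q$ be the partition formed by the members of $\mathcal F$ and the nonempty sets $D\cap U$. Each $D\cap U$ arises from $D$ by removing whole members of $\mathcal F$. Apply adequacy to each maximal set at its own scale, which is at least $x$. For $\nu:=p_a(z,\cdot)-p_a(s,\cdot)$ this gives

$$\sum_{Q\in\mathcal Q}|\nu(Q)|\le\sum_{D\in\mathcal D}|\nu(D)|+2\sum_{C\in\mathcal F}|\nu(C)|\le\frac{4kKx}{c_p}.$$

Couple $X$ and $X'$ so as to maximize the probability of the event $G$ that they lie in the same member of $\mathcal Q$. Then $\Pr(G^c)\le2kKx/c_p$, and the first claim follows from (6).

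On $G$ we have $d(X,X')<Kx$ if $X\notin U$, and $d(X,X')<2kKx$ otherwise. The expectation in question is therefore at most

$$\ln\frac{2Kx}{\varepsilon}+p_a(z,U)\ln(2k)\le\ln\frac x\varepsilon+7\chi+65\chi,$$

by (6) and $\ln(2k)\le\frac54\ln k$. □

### 4.3 An Upper Bound without Consistency

Let $c:=\min\{c_r,c_p\}$, assume $k\varepsilon<c$, and set

$$\Lambda:=\ln\frac c{k\varepsilon},\qquad \xi:=\varepsilon e^{\Lambda/2}=\sqrt{c\varepsilon/k}.$$

**Theorem 2 (Main theorem).** *Let $\widehat{\mathcal M}$ be any $\varepsilon$-aggregation of $\mathcal M$ with respect to an adequate pseudometric, with at most $k$ blocks, where $k\ge16$ and $k\varepsilon<c$. Let the span bounds $H$ and $H_\pi$ be at least $1$. Then:*

*(i) $|\rho^*-\widehat\rho^*|\le145\,H\chi/\Lambda$.*

*(ii) Every cautious policy $\check\pi$ satisfies $\rho_{\check\pi^e}(\mathcal M)\ge\rho^*-145\,H\chi/\Lambda$.*

*(iii) If $\pi$ is a policy on $\widehat{\mathcal M}$ with $\pi^e(s)=\pi^e(s')$ whenever $d(s,s')<\xi$, then*

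$$|\rho_{\pi^e}(\mathcal M)-\rho_\pi(\widehat{\mathcal M})|\le145\,H_\pi\chi/\Lambda.$$

For the proof we regularize the bias by the classical envelope formula of McShane [12], using a logarithmic penalty.

**Lemma 5.** *In (3), let $H\ge1$ and suppose that $A(s)=A(s')$ whenever $d(s,s')<\xi$. Put $\Delta:=145H\chi/\Lambda$. There are $f^+,f^-:S\to[-H,0]$ and actions $a_y\in A(y)$, $y\in S$, such that whenever $d(s,y)<\varepsilon$,*

$$r_{a_y}(s)+P_{a_y}f^+(s)\ge\rho-\Delta+f^+(y), \tag{7}$$

$$r_a(s)+P_af^-(s)\le\rho+\Delta+f^-(y)\quad\text{for all }a\in A(s). \tag{8}$$

*Proof.* If $\Delta\ge1$, take $f^\pm=0$. Otherwise $\Lambda>145\chi$. Let $\theta:=2H/\Lambda$ and

$$f^+(y):=\max_z\Big(h(z)-\theta\ln\Big(1+\frac{d(z,y)}\varepsilon\Big)\Big),\qquad f^-(y):=\min_z\Big(h(z)+\theta\ln\Big(1+\frac{d(z,y)}\varepsilon\Big)\Big).$$

Then $-H\le f^-\le h\le f^+\le0$. Since $k\xi/c=e^{-\Lambda/2}$ and $\Lambda>145\chi$, we have

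$$\frac\xi{c_r}+\frac{He^{7\chi}k\xi}{c_p}+72\theta\chi\le2He^{-\Lambda/4}+\frac{144H\chi}\Lambda\le\Delta. \tag{9}$$

Let $z$ attain the maximum defining $f^+(y)$, and put $x:=\varepsilon+d(z,y)$. Then $\theta\ln(x/\varepsilon)=h(z)-f^+(y)\le H$, so that $x\le\xi$. Let $a=a_y$ attain the maximum in (3) at $z$. As $d(z,y)<\xi$, it belongs to $A(y)$.

If $d(s,y)<\varepsilon$, then $d(z,s)<x$, and we take the coupling of Lemma 4. On $G$ we use $f^+(X')\ge h(X)-\theta\ln(1+d(X,X')/\varepsilon)$. Outside $G$ we use $f^+(X')\ge h(X)-H$. Together with adequacy for the rewards and (9), this gives

$$\begin{aligned}
r_a(s)+P_af^+(s)&\ge r_a(z)+P_ah(z)-\theta\ln\frac x\varepsilon-\Big(\frac x{c_r}+\frac{He^{7\chi}kx}{c_p}+72\theta\chi\Big)\\
&\ge\rho+h(z)-\theta\ln\frac x\varepsilon-\Delta=\rho-\Delta+f^+(y).
\end{aligned}$$

For (8), let $z$ attain the minimum defining $f^-(y)$. Again $x:=\varepsilon+d(z,y)\le\xi$ and $d(z,s)<x$, so $A(z)=A(s)$. For $a\in A(s)$, apply Lemma 4. Use $f^-(X')\le h(X)+\theta\ln(1+d(X,X')/\varepsilon)$ on $G$, and $f^-(X')\le h(X)+H$ outside $G$. By (9) and (3),

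$$r_a(s)+P_af^-(s)\le r_a(z)+P_ah(z)+\theta\ln\frac x\varepsilon+\Delta\le\rho+\Delta+f^-(y).\qquad\square$$

*Proof of Theorem 2.* Lemma 5 applies in the optimal case, and in the policy case under the assumption of (iii). Set $w^+(B):=\max_Bf^+$ and $w^-(B):=\min_Bf^-$, so that $w^+\ge f^+$ and $w^-\le f^-$ on $S$. If $y$ maximizes $f^+$ on $B$, then (7) gives (4) with $a_B:=a_y$. If $y$ minimizes $f^-$ on $B$, then (8) gives (5). The theorem follows from Lemma 1. □

To see which policies (iii) covers, join states at distance $<\xi$ by an edge. A shortest path visits each block at most twice, so the connected components have diameter below $2k\xi=2\sqrt{ck\varepsilon}$. Every policy that is constant on these components qualifies. Example 1 below shows that some restriction on the policy is necessary.

## 5 The Price of Inconsistency

In this section $c_r=c_p=1$ and $\varepsilon\le1$.

### 5.1 Why Adequacy Allows Distances to Grow

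We construct two distributions that agree on maximal sets and yet are concentrated far from each other. The idea of using products of graphs with few central and many peripheral vertices is due to Davies [13], who constructed distinct measures that agree on all balls.

Let $\Gamma$ consist of two disjoint stars, labelled $+1$ and $-1$, each with $j\ge2$ leaves. Let $d_\Gamma$ be $1$ on edges and $2$ on all other pairs of distinct vertices. The *side* of a vertex is the label of its star. Its *charge* equals its side if it is a leaf, and is the opposite sign if it is a centre. There are $j+1$ vertices of each charge. The endpoints of an edge have the same side and opposite charges.

For $l\ge1$, let $Z$ be the set of sequences $g=(g_1,\dots,g_l)$ of vertices in which the charge of $g_{i+1}$ is the side of $g_i$. Then $|Z|=2(j+1)^l$. Put

$$d_Z(g,g'):=\max_i2^{i-1}d_\Gamma(g_i,g_i').$$

The *output* of $g$ is the side of $g_l$. Sequences with different outputs have distance $2^l$, which is the diameter of $Z$. For $\sigma=\pm1$, let $\nu_\sigma$ be uniform on the sequences in which $g_1$ has charge $\sigma$. Finally, let $\vartheta:=(j-1)/(j+1)$.

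**Lemma 6.** *The output has mean $\vartheta^l\sigma$ under $\nu_\sigma$. Moreover, $\nu_{+1}(C)=\nu_{-1}(C)$ for every $x$-maximal $C\subseteq Z$ with $x>1$.*

*Proof.* Under $\nu_\sigma$, each coordinate is uniform among the vertices of the charge prescribed by its predecessor. Its side equals its charge with probability $j/(j+1)$. This gives the mean.

If $x>2^l$, then $C=Z$. Otherwise $2^{i-1}<x\le2^i$ for some $1\le i\le l$. The members of $C$ then agree in all coordinates after the $i$-th, and their $i$-th coordinates lie in a common edge $e$. The set of all sequences with these later coordinates and with $g_i\in e$ has diameter at most $2^{i-1}$, so it equals $C$.

Whatever the earlier coordinates are, $g_i\in e$ has probability $1/(j+1)$. This event determines the side of $g_i$, and hence the law of the later coordinates. So $\nu_\sigma(C)$ does not depend on $\sigma$. □

We now put copies of $Z$ in series. Fix integers $n,m\ge1$ and a number $\tau\ge1$. Let $\delta_t:=2^{l(t-1)}\varepsilon/2$, and assume that

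$$\delta_{n+1}\ge1/m. \tag{10}$$

The MDP has actions $\pm1$. Its states are arranged in layers, and each state has an output $o=\pm1$.

- Layer $0$ has two states, one for each output, at distance $\delta_1$. Under action $a$, a sign $\sigma$ is drawn that equals $ao$ with probability $3/4$. The next state is drawn from $\nu_\sigma$ on layer $1$.
- For $1\le t\le n$, layer $t$ is a copy of $Z$ with metric $\delta_td_Z$. For $t<n$, the next state is drawn from $\nu_o$ on layer $t+1$. For $t=n$, it is uniform among the states of layer $n+1$ with output $o$.
- Layer $n+1$ has $m$ states of each output. The process stays in its current state with probability $1-1/\tau$. Otherwise it returns to layer $0$, choosing output $+1$ with probability $3/4$.

The reward is $1$ in the states of layer $n+1$ with output $+1$, and $0$ elsewhere. All remaining distances between distinct states are $d_{\max}:=\max\{1,\delta_{n+1}\}$. No layer has larger diameter, so this defines a metric.

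**Lemma 7.** *This MDP is ergodic, its metric is adequate, and every policy has bias span at most $2\tau$. Let*

$$\Phi:=\frac{\tau\,\vartheta^{\,l n}}{8(n+1+\tau)}.$$

*For every minimal $\varepsilon$-partition and every policy $\pi$ on the aggregation, $E^*=2\Phi$, $E_\pi=\Phi$, and $\rho^*-\rho_{\pi^e}(\mathcal M)\ge\Phi$.*

*Proof.* Under any policy both signs enter each layer with positive probability, which gives ergodicity.

For adequacy, let $s\ne s'$ and $d(s,s')<x$. If $x>d_{\max}$, then rewards differ by at most $1<x$, and the only $x$-maximal set is $S$. So let $x\le d_{\max}$. Then every $x$-maximal set lies in one layer and is $x$-maximal there. Further, $s$ and $s'$ lie in a common layer $t\le n$ and have reward $0$.

If their outputs agree, so do their transitions. If not, then $x>\delta_{t+1}$. For $t<n$ both transition distributions are mixtures of $\nu_{+1}$ and $\nu_{-1}$, and Lemma 6 applies. For $t=n$ the maximal sets in the next layer are singletons. Their probabilities differ by $1/m$, which is less than $x$ by (10).

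A round through all layers has expected length $n+1+\tau$. If the sign $\sigma$ drawn in layer $0$ has mean $\bar\sigma$, then by Lemma 6 and the renewal reward theorem the average reward is

$$\rho=\frac{\tau\,(1+\vartheta^{\,l n}\bar\sigma)}{2(n+1+\tau)}. \tag{11}$$

A bias function is given by the expected remaining reward of the round minus $\rho$ times its expected remaining length. Both terms lie in $[0,\tau]$, so the span is at most $2\tau$. By ergodicity, the bias of an optimal policy solves (3) in the optimal case.

In a minimal $\varepsilon$-partition, layer $0$ is one block. On every other block, layer and output are constant. The optimal policy plays $a=o$ in layer $0$ and has $\bar\sigma=1/2$. An extended policy has $\bar\sigma=\pm1/4$. In $\widehat{\mathcal M}$ the two states of layer $0$ get equal weight, so (11) holds there with $\bar\sigma=0$. The three claims follow from (11). □

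### 5.2 Lower Bounds

**Theorem 3.** *Let $H\ge2$, $\Lambda=\ln\frac1{k\varepsilon}\ge2$ and $k\ge(32\Lambda)^2$. There is an ergodic MDP with at most $k$ states, two actions, all bias spans at most $H$, and an adequate metric, with the following property. For every minimal $\varepsilon$-partition and every policy $\pi$ on the aggregation, each of $E^*$, $E_\pi$ and $\rho^*-\rho_{\pi^e}(\mathcal M)$ is at least*

$$\frac1{2400}\min\Big\{1,\frac{H\ln k}{\Lambda\ln\Lambda}\Big\}.$$

*Proof.* Let $b:=\lceil\log_2\frac{16}{k\varepsilon}\rceil$. Then $b\le4\Lambda$, so that $k\ge(8b)^2$. Choose

$$j:=8b-1,\quad l:=\min\Big\{b,\Big\lfloor\frac{\ln k}{\ln(8b)}\Big\rfloor-1\Big\},\quad n:=\Big\lceil\frac bl\Big\rceil,\quad m:=\Big\lfloor\frac k4\Big\rfloor,\quad\tau:=\frac H2.$$

We have $l\ge1$ and $b\le l\cdot n\le2b$. Hence $\delta_{n+1}\ge8/k\ge1/m$, which is (10). Also $\vartheta=1-1/(4b)$, so $\vartheta^{\,l n}\ge1/2$. The number of states is

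$$2+2n(8b)^l+2m\le\tfrac12(8b)^{l+1}+\tfrac k2\le k.$$

Since $\lfloor y\rfloor-1\ge y/3$ for $y\ge2$, and $\ln(8b)\le6\ln\Lambda$, we have

$$n\le1+\frac{3b\ln(8b)}{\ln k}\le1+\frac{72\Lambda\ln\Lambda}{\ln k}.$$

Thus $1/\Phi\le16\big(3+144\,\Lambda\ln\Lambda/(H\ln k)\big)$, and Lemma 7 finishes the proof. □

**Corollary 1.** *Fix $\gamma\ge1$. Let $H\ge2$, let $k$ be sufficiently large, and let $2\le\Lambda\le(\ln k)^\gamma$. Consider all $\varepsilon$-aggregations with at most $k$ blocks, with respect to adequate pseudometrics, of MDPs with optimal bias span at most $H$. The suprema of $E^*$ and of $L$ are both*

$$\Theta\Big(\min\Big\{1,\ \frac{H\ln k}{\ln\ln k\cdot\ln\frac1{k\varepsilon}}\Big\}\Big),$$

*with constants depending only on $\gamma$.*

*Proof.* Combine Theorems 2 and 3, using $\ln\Lambda\le\gamma\ln\ln k$. □

Theorem 3 covers all policies on the blocks, so no other choice of such a policy improves this order. Taking $\Lambda=\chi$ also shows that $k\varepsilon\to0$, which suffices for consistent partitions and fixed $H$, does not in general make the loss vanish.

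The exponential factor in Theorem 1(ii) is unavoidable as well, even if the mixing time is allowed in the bound.

**Corollary 2.** *Without consistency, none of $E_\pi$, $E^*$, $L$ is bounded by $\varepsilon$ times a polynomial in $|S|$ and the largest mixing time of a policy.*

*Proof.* Take $l=m=\tau=1$, $j=7$ and $\varepsilon=2^{1-n}$. Then (10) holds, $|S|=16n+4$, and

$$\Phi/\varepsilon=\frac{(3/2)^n}{16(n+2)}.$$

Under any policy, rounds are independent, have length $n+2$, and visit a state $s'$ with probability $(n+2)\mu(s')$. So $m_{ss'}\le n+2+1/\mu(s')$, and $\kappa\le17n+6$. □

Finally, the restriction on the policy in Theorem 2(iii) cannot simply be dropped.

*Example 1.* Take two states $s_{+1},s_{-1}$ at distance $\varepsilon/2$, and a copy of $\Gamma$ with $j=2$ and metric $\frac\varepsilon2d_\Gamma$. All other distances are $1$. From $s_\sigma$ move to a uniform vertex of charge $\sigma$. From $\Gamma$ move to $s_{+1}$ with probability $3/4$ and to $s_{-1}$ otherwise. There are two actions, both with these transitions. One always pays $0$ and the other always pays $1$.

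The metric is adequate by Lemma 6. Every minimal $\varepsilon$-partition has a leaf of side $+1$ as a singleton block. The policy that takes the paying action only there earns $1/8$ in $\mathcal M$ and $1/12$ in $\widehat{\mathcal M}$, for every $\varepsilon$.

## 6 Online Aggregation and Remaining Problems

**Online Aggregation.** The sequential rule discussed in [1] adds a newly visited state to a block if that block stays $\varepsilon$-small, and otherwise opens a new block. Its partitions are in general inconsistent, and it was asked there whether online aggregation admits any regret bound. Lemma 5 provides one.

Consider any rule that assigns each state irrevocably on its first visit, keeps all blocks $\varepsilon$-small, and opens at most $k$ blocks in whatever order the states of $S$ appear. We combine it with optimistically initialized Q-learning. The analysis follows the pattern of [14, 8], with (7) taking the place of an assumption on optimal action values.

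For a horizon $T>k|A|$, let $\beta:=(k|A|/T)^{1/4}$ and $\alpha:=\beta^2$. Initialize $Q(i,a):=1/\beta$ for all $i\le k$ and $a\in A$, and write $V(i):=\max_aQ(i,a)$. At time $t$, in a state $s_t$ of block $i_t$, play an action $a_t$ maximizing $Q(i_t,\cdot)$. After observing the reward $R_t$ and the next block, update

$$Q(i_t,a_t)\leftarrow(1-\alpha)Q(i_t,a_t)+\alpha\big(R_t+(1-\beta)V(i_{t+1})\big).$$

The algorithm does not need to know $H$, $c_r$ or $c_p$.

**Theorem 4.** *Let $d$ be adequate, $k\ge16$, $k\varepsilon<c$ and $H\ge1$. With probability at least $1-\delta$,*

$$T\rho^*-\sum_{t=1}^TR_t\le\frac{145H\chi}\Lambda\,T+\Big(H+3+(H+1)\sqrt{\ln\tfrac{k|A|T}\delta}\Big)(k|A|)^{1/4}T^{3/4}.$$

*Proof.* Take $\Delta$, $f^+$ and $a_y$ from Lemma 5. They do not depend on the trajectory. Let $Q_t,V_t$ be the values before the $t$-th update. They stay in $[0,1/\beta]$. Put $\omega:=(H+1)\sqrt{\alpha\ln(k|A|T/\delta)}$.

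Let $\zeta_t$ be $R_t+(1-\beta)f^+(s_{t+1})$ minus its conditional expectation given the history up to $(s_t,a_t)$. Its conditional range has length at most $H+1$. For a pair $(i,a)$, let $t_1,t_2,\dots$ be its update times. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{l=1}^n\alpha(1-\alpha)^{n-l}\zeta_{t_l}\ge-\omega \tag{12}$$

for all pairs and all $n$ with $t_n\le T$. Here we used that the squared weights sum to at most $\alpha$. The rest of the proof concerns a fixed trajectory satisfying (12).

For each block $i$ as it stands at time $T+1$, let $y_i$ maximize $f^+$ on it, and set

$$W(i):=(\rho^*-\Delta-\omega)/\beta+f^+(y_i).$$

We claim that $Q_t(i,a_{y_i})\ge W(i)$ for all $i$ and $t$. The initial value $1/\beta$ is at least $W(i)+\omega$. Suppose that the claim holds at time $t$ and that $(i,a_{y_i})$ is updated then. By (7) and $f^+\le0$, the target of the update satisfies

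$$R_t+(1-\beta)V_t(i_{t+1})\ge R_t+(1-\beta)\Big(\frac{\rho^*-\Delta-\omega}\beta+f^+(s_{t+1})\Big)\ge W(i)+\omega+\zeta_t.$$

Unrolling the updates and using (12) proves the claim by induction. In particular, $\beta V_t(i)\ge\rho^*-\Delta-\omega-\beta H$.

The update rule can be rewritten as

$$R_t=\beta V_t(i_{t+1})+V_t(i_t)-V_t(i_{t+1})+\frac{Q_{t+1}(i_t,a_t)-Q_t(i_t,a_t)}\alpha.$$

The difference $V_{t+1}(i_{t+1})-V_t(i_{t+1})$ vanishes unless $i_{t+1}=i_t$. In that case it is at least $\alpha(R_t-\beta V_t(i_t))\ge-\alpha$. Summing over $t$ therefore gives

$$\sum_{t=1}^TR_t\ge(\rho^*-\Delta-\omega-\beta H-\alpha)T-\frac1\beta-\frac{k|A|}{\alpha\beta}.$$

Each of $\alpha T$, $1/\beta$ and $k|A|/(\alpha\beta)$ is at most $\beta T$, and the theorem follows. □

In the range of Corollary 1, the linear term (capped at $T$) has optimal order among learners that see states only through their blocks. Indeed, in Lemma 7 the state of layer $0$ is drawn afresh in every round, so such a learner cannot achieve $\bar\sigma>1/4$. We do not claim that the term $T^{3/4}$ is optimal.

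**Very Few Blocks.** When $1/\varepsilon$ is more than quasi-polynomial in $k$, Theorems 2 and 3 differ by a factor of order at most $\ln\Lambda/\ln\ln k$. For $k<(32\Lambda)^2$, Theorem 3 does not apply. We have not determined how the loss passes from the logarithmic rate of Theorem 2 to the linear rate of Theorem 1(ii).

**Special Geometries.** The proof of Theorem 3 uses stars of growing degree. It would be interesting to know which familiar classes of metrics, such as tree metrics or Euclidean metrics, admit bounds polynomial in $k$ and linear in $\varepsilon$ for all partitions.
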